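# A Knapsack Law for Per-Agent Regret in Distributed Bandit Submodular Maximization under Heterogeneous Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agents that maximize a time-varying objective from bandit feedback, over a directed network with known, heterogeneous link delays. As in the model of Sharma, Xu, and Tzoumas, the objective is monotone, submodular, and 2nd-order submodular, and each agent can evaluate its executed action against guesses of its neighbors' actions. We determine, up to factors polylogarithmic in the horizon $T$, which vectors of per-agent static regrets are achievable against an adversary that sees the entire past, including past coin tosses. The answer holds for every network and every delay pattern, and consists of one knapsack inequality per agent. For $K$ actions, common delay $d\le T$, and maximum in-degree $\Delta$, the minimax per-agent regret is
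$$\tilde\Theta\big(\sqrt{KT}+\min\{d\sqrt\Delta,\ d^{3/4}T^{1/4}\}\big).$$
The best earlier worst-case bound is $\tilde O(\sqrt{(K+d)T})$. The term $d^{3/4}T^{1/4}$ is independent of the network's size, and on some large networks it is necessary even against an oblivious adversary. Our algorithm sends one probability vector per round to one-hop neighbors.

## I. Introduction

Teams of cameras or robots that monitor a changing scene must repeatedly solve
$$\max_{a_{i,t}\in\mathcal V_i,\ \forall i\in\mathcal N} f_t(\{a_{i,t}\}_{i\in\mathcal N}),\qquad t=1,\dots,T, \tag{1}$$
where agent $i$ selects from $\mathcal V_i$ and $f_t$ is submodular. For known $f_t$, sequential greedy selection is a $1/2$-approximation [2]. For unknown $f_t$, each agent can run a bandit algorithm on its marginal gains [3], [4]. The team then approaches its approximation guarantee at a rate set by the agents' regrets.

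An agent's marginal gain depends on its neighbors' actions, which it learns late. The algorithm DOG [4] waits for them. With $K$ actions and delay $d$, its regret is $\tilde O(\sqrt{(K+d)T})$, which is optimal for a lone learner with delayed rewards [5]–[7].

Sharma, Xu, and Tzoumas [1] proposed to guess the missing actions, update at once, and correct later. Their algorithm DOG-IU outperforms DOG in simulations. Its guarantee, however, depends on the accuracy of the guesses, and is $\tilde O(K\sqrt{dT})$ in the worst case. Bounds for evolving observations [8] and for optimistic submodular coordination [9] likewise take the accuracy of estimates as given. Regret that depends on the delay but not on $T$ is known for self-play in a *fixed* game with gradient feedback [10], [11], which does not cover adversarially changing $f_t$.

The accuracy of a guess is not given, though. It is controlled by the neighbor, who must change its policy in order to learn and thereby becomes harder to predict. This leads to the question: *given the delay of every link, which regrets can the agents guarantee simultaneously?*

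**Contributions.** We answer this question up to logarithmic factors, for the objectives and the reward estimates of [1], with known delays.

*a) Achievable Regrets.* Fix target regrets $R_j$. Treat each link $j\to i$ of delay $d_{ij}$ as an item of value $d_{ij}^2$ and weight $\max\{d_{ij},R_j^2/d_{ij}\}$. Let $Q_i$ be the best value that agent $i$'s incoming links can reach in a knapsack of capacity $T$. Against an adversary that sees the entire past, the targets are achievable if and only if $R_i^2\ge|\mathcal V_i|T+Q_i$ for all $i$, up to powers of $\log T$ (Theorems 1 and 2).

*b) Scalability.* The law gives the minimax regret of every network in closed form (Theorem 3). With delays at most $d$, regret $\tilde O(\sqrt{KT}+d^{3/4}T^{1/4})$ is achievable however many neighbors an agent has. Thus delays up to $K^{2/3}T^{1/3}$ cost only logarithmic factors, whereas DOG's bound allows this only up to $K$. On large networks, the exponents are optimal even against an oblivious adversary (Theorem 4).

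*c) Convergence Rate.* The team comes within $\varepsilon$ per agent of the approximation guarantee of [1] after $\tilde O(K/\varepsilon^2+d/\varepsilon^{4/3})$ rounds, instead of $\tilde O((K+d)/\varepsilon^2)$ (Corollary 1). The clock-mismatch bound of [1] carries over (Corollary 2).

## II. Distributed Bandit Submodular Maximization under Heterogeneous Delays

We use the following notation:

- $f(a\mid\mathcal A)\triangleq f(\mathcal A\cup\{a\})-f(\mathcal A)$.
- The sets $\mathcal V_i$ are disjoint, and $K_i\triangleq|\mathcal V_i|$ satisfies $2\le K_i\le T$.
- $L\triangleq\lceil\log_2T\rceil$. The notation $\tilde O,\tilde\Theta$ hides only constants and powers of $L$. The letters $c,C$ denote positive universal constants.
- $H(p,q)\triangleq\|\sqrt p-\sqrt q\|_2$ is the Hellinger distance. It bounds the total variation distance, it satisfies $H^2\le\mathrm{KL}$, and $H^2$ is subadditive over product distributions.

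**Definition 1** (Objectives [1]). Each $f_t$ is a normalized, non-decreasing, submodular function on subsets of $\bigcup_i\mathcal V_i$, with $f_t(\{a\})\le1$ for all $a$. It is also *2nd-order submodular*: for disjoint $\mathcal A,\mathcal B,\mathcal C$,
$$f_t(a\mid\mathcal C)-f_t(a\mid\mathcal A\cup\mathcal C)\ \ge\ f_t(a\mid\mathcal B\cup\mathcal C)-f_t(a\mid\mathcal A\cup\mathcal B\cup\mathcal C).$$

Weighted coverage functions with singleton values at most $1$ are examples.

**Communication network.** The network is directed and may be disconnected. Agent $i$ receives messages from its in-neighbors $\mathcal N_i$. A message sent by $j\in\mathcal N_i$ at the end of round $t$ arrives at the end of round $t+d_{ij}$, where $d_{ij}\in\{1,\dots,T\}$ is known. Messages are unrestricted. Since they can be forwarded, we assume without loss of generality that no route from $j$ to $i$ has total delay below $d_{ij}$. Our upper bounds also hold when the delays vary over time and $d_{ij}$ only bounds them.

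**Reward estimation.** In round $t$, an adversary fixes $f_t$. The agents then choose their actions without seeing it, using fresh independent coins. Afterwards, agent $i$ can evaluate $f_t(a_{i,t}\mid\{\tilde a_j\}_{j\in\mathcal N_i})$ for any guesses $\tilde a_j\in\mathcal V_j$. This is the evaluation used by the intermediate updates of [1]. For example, a camera knows which targets it saw, and can compute which of them a neighbor would have seen from each heading. Agent $i$ cannot evaluate actions of its own that it did not execute.

**Adversary.** An *adaptive* adversary chooses $f_t$ knowing the protocol and everything before round $t$, including messages and coin tosses. An *oblivious* adversary fixes $f_1,\dots,f_T$ in advance.

**Definition 2** (Static Regret [1]). With $r_{i,t}(a)\triangleq f_t(a\mid\{a_{j,t}\}_{j\in\mathcal N_i})$,
$$\mathrm{Reg}_i\triangleq\max_{a\in\mathcal V_i}\sum_{t=1}^Tr_{i,t}(a)-\sum_{t=1}^Tr_{i,t}(a_{i,t}).$$

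**Problem 1** (Achievable Regrets). Call $R=(R_i)_{i\in\mathcal N}$ *achievable* if some protocol ensures $\mathbb E[\mathrm{Reg}_i]\le R_i$ for every agent and every adaptive adversary. Determine the achievable vectors.

## III. Greedy with Predictable Policies (GPP)

In GPP, agents exchange policies rather than actions, and use a neighbor's old policy as the guess for its current one. We first build a learner whose old policies are good guesses (Section III-A), and then the distributed algorithm (Section III-B).

### A. A Predictable Learner

Algorithm 1 is a full-information learner. It runs mirror descent with an extra force that pushes the policy away from its own running averages, at $L$ time scales. Persistent motion then earns negative regret, which the learner spends on lowering its learning rate.

---

**Algorithm 1:** Predictable learner

**Input:** horizon $T$, number of actions $K\le T$, speed $\gamma\in(0,1]$.

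Set $\epsilon=1/(16L)$, $\eta_1=\gamma/4$, and $D_\ell=2^\ell$ for $\ell=1,\dots,L$. Let $\mathcal P$ be the set of distributions with all entries at least $1/(KT)$. Let $p_t$ and $y_t^\ell$ be uniform for $t\le1$.

For $t=1,\dots,T$:

1. Output $p_t$ and receive a gain vector $g_t\in[-1,1]^K$.
2. For each $\ell$, set $y^\ell_{t+1}=y_t^\ell+(p_t-y_t^\ell)/D_\ell$ and, entrywise, $\phi_t^\ell=\ln(y_{t+1}^\ell/y_t^\ell)$.
3. Set $\xi_t=-\eta_tg_t+\epsilon\sum_\ell\phi_t^\ell$ and $p_{t+1}=\arg\min_{p\in\mathcal P}\ \langle\xi_t,p\rangle+\mathrm{KL}(p\|p_t)$.
4. Set $\Gamma_t=\sum_\ell\langle p_t,\phi_t^\ell\rangle$ and $\eta_{t+1}=\eta_t/(1+\Gamma_t/(64L^2))$.

---

**Lemma 1** (Predictable Learning). *Let $B\triangleq11200L^3$. For every gain sequence, Algorithm 1 satisfies:*

- *(a) $\sum_t\big(g_t(a)-\langle g_t,p_t\rangle\big)\le10L/\gamma+\gamma T$ for all $a$;*
- *(b) $|\ln p_{t+1}(a)-\ln p_t(a)|\le\gamma$ for all $a,t$;*
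- *(c) $\sum_{t=1}^TH^2(p_t,p_{t-D_\ell})\le BD_\ell$ for all $\ell$.*

Part (c) is the key property. On every input, the mean squared displacement over $D$ rounds is $\tilde O(D/T)$, as for a random walk, whatever the value of $\gamma$.

Negative movement terms are familiar from optimistic learning in games [12], [13], and are used against delays in [10], [11]. Feedback from running averages appears in anticipatory dynamics [14]. Slowing a learner whose regret is negative is the idea of cautious optimism [15].

### B. GPP Algorithm

GPP takes targets $R_i\ge\sqrt{K_iT}$. Agent $i$ uses speed $\gamma_i\triangleq1/R_i$, and announces each policy $h_i\triangleq\lfloor R_i^2/T\rfloor$ rounds early.

**Layers.** If $d_{ij}\le h_j$, then $j$'s policies reach $i$ in time. The other neighbors are *late*. They have $d_{ij}>h_j\ge2$, so they are partitioned by
$$\mathcal N_i^\ell\triangleq\{j\in\mathcal N_i:\ d_{ij}>h_j,\ D_\ell/2<d_{ij}\le D_\ell\},\qquad\ell=1,\dots,L.$$

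For $\ell=0,\dots,L$, *hybrid $\ell$* of round $t$ is the following product distribution. A neighbor $j\in\mathcal N_i^k$ with $k>\ell$ draws from its old policy $p_{j,t-D_k}$. Every other neighbor draws from $p_{j,t}$. Set $D_0\triangleq0$. Agent $i$ knows hybrid $\ell$ by the end of round $t+D_\ell$, and hybrid $L$ is the true distribution.

**Estimates and corrections.** Let $n_i$ be agent $i$'s largest incoming delay, or $1$ if $\mathcal N_i=\emptyset$. Let $Z_t^\ell$ be the average of $f_t(a_{i,t}\mid\cdot)$ over $n_i$ independent samples from hybrid $\ell$. If $\ell\ge1$ and $\mathcal N_i^\ell=\emptyset$, set $Z_t^\ell=Z_t^{\ell-1}$ instead. Define
$$c_t^0\triangleq Z_t^0,\qquad c_t^\ell\triangleq Z_t^\ell-Z_t^{\ell-1}.$$

**Tables.** Importance weights would move the probability of a rare action too abruptly for Lemma 1(b). We use last observed values instead. Let $m_t^\ell(a)\triangleq c_s^\ell$, where $s$ is the last round before $t$ with $a_{i,s}=a$. If there is no such round, let $m_t^\ell(a)\triangleq0$. The learner's input is built from
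$$G_s(a)\triangleq b_s(a)+\sum_{\ell=0}^Lm^\ell_{s-h_i-D_\ell}(a),\qquad b_s(a)\triangleq\frac{4\gamma_i}{p_{i,s}(a)+\gamma_i}. \tag{2}$$
Note that $|G_s(a)|\le L+5$. Tables of this kind appear in stochastic average gradient methods [16]. Waiting times replace importance weights in [17], and the bonus $b_s$ follows EXP3.P [18].

---

**Algorithm 2:** GPP for agent $i$

**Input:** $T$, $R_i$, and $(d_{ij},R_j)$ for $j\in\mathcal N_i$.

Start Algorithm 1 with speed $\gamma_i$, and feed it $G_s/(L+5)$ for $s\le\min\{h_i,T\}$. These vectors are constant, so the resulting policies are uniform and need not be sent.

For $t=1,\dots,T$:

1. Draw $a_{i,t}\sim p_{i,t}$, and draw independent random seeds for $Z_t^0,\dots,Z_t^L$.
2. Receive messages, and compute $c^\ell_{t-D_\ell}$ for each $\ell$ with $t>D_\ell$.
3. If $t+h_i\le T$, feed $G_{t+h_i}/(L+5)$ to Algorithm 1 and send its new policy $p_{i,t+h_i+1}$ to the out-neighbors.

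---

## IV. Guarantees

We first characterize the achievable regrets, then derive the minimax rate, and finally bound the team's performance.

**Definition 3** (Delay Knapsack). For a positive vector $R$, let $w_{ij}\triangleq\max\{d_{ij},R_j^2/d_{ij}\}$ and
$$Q_i(R)\triangleq\max\Big\{\sum_{j\in\mathcal S}d_{ij}^2\ :\ \mathcal S\subseteq\mathcal N_i,\ \sum_{j\in\mathcal S}w_{ij}\le T\Big\}.$$
The vector $R$ is *admissible* if
$$R_i^2\ \ge\ K_iT+Q_i(R)\qquad\text{for all }i\in\mathcal N. \tag{3}$$

Up to a constant, $w_{ij}$ is the time the adversary needs to force agent $j$ to react to news that $i$ has not yet received. That reaction adds order $d_{ij}^2$ to the square of $i$'s regret. The adversary has $T$ rounds to divide among the neighbors.

**Theorem 1** (Achievability). *If $R$ is admissible, then against every adaptive adversary GPP ensures*
$$\mathbb E[\mathrm{Reg}_i]\le CL^4R_i\qquad\text{for all }i\in\mathcal N.$$

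**Theorem 2** (Converse). *If $R$ is achievable, then $CL\cdot R$ is admissible. This holds even if the adaptive adversary uses only weighted coverage functions.*

Together, the theorems solve Problem 1 up to a factor $O(\log^5T)$, which does not depend on the network.

They also show that neighbors can trade regret. Suppose agent $i$ has at least $T/d$ neighbors at delay $d$, each with target $r\in[d,\sqrt{dT}]$. Then its best regret is $\tilde\Theta(\sqrt{K_iT}+d^{3/2}\sqrt T/r)$, with the targets understood up to logarithmic factors. Faster learning by the neighbors makes learning slower for $i$.

**Theorem 3** (Minimax Regret). *Let $d_i^{(1)}\ge d_i^{(2)}\ge\cdots$ be the delays of the links into $i$, and let*
$$P\triangleq\max_{i}\ \max\Big\{\sqrt{K_iT},\ \max_k\min\big\{\sqrt k\,d_i^{(k)},\ (d_i^{(k)})^{3/4}T^{1/4}\big\}\Big\}.$$
*The infimum of all $r$ such that $(r,\dots,r)$ is achievable lies between $cP/L$ and $CL^{9/2}P$. For $K_i=K$, common delay $d$, and maximum in-degree $\Delta$, it is*
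$$\tilde\Theta\big(\sqrt{KT}+\min\{d\sqrt\Delta,\ d^{3/4}T^{1/4}\}\big).$$

*Proof.* Take $R_i=r=P\sqrt{3+\ln T}$ for all $i$, and let $\mathcal S$ fit in agent $i$'s knapsack. Then $|\mathcal S|\le T$. A link of rank $k$ satisfies either $d_{ij}^2\le P^2/k$ or $d_{ij}^3T\le P^4$. Links of the first kind contribute at most $P^2(1+\ln T)$. Links of the second kind have $d_{ij}^2\le P^2w_{ij}/T$, so they contribute at most $P^2$. Hence (3) holds, and Theorem 1 gives the upper bound.

For the lower bound, by Theorem 2 it suffices to show that every admissible constant vector has $r\ge P/2$. Clearly $r\ge\sqrt{K_iT}$. Fix $i,k$ and write $d=d_i^{(k)}$. If $r^2>dT$, then $r\ge d^{3/4}T^{1/4}$.

Otherwise, each of the $k$ slowest links fits in the knapsack alone. By (3) its delay is at most $r$, so its weight is at most $r^2/d$. Therefore
$$r^2\ge d^2\min\{k,\lfloor Td/r^2\rfloor\}\ge\min\{kd^2,\ Td^3/(2r^2)\},$$
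which gives the claim. ∎

The size-independent rate remains optimal without an adaptive adversary.

**Theorem 4** (Oblivious Adversaries). *For all $1\le d\le T$, there is a directed network with $O(T^3)$ agents, two actions per agent, and common delay $d$, with the following property. For every protocol, even one with shared randomness, some fixed sequence of weighted coverage functions forces $\max_i\mathbb E[\mathrm{Reg}_i]\ge c\,d^{3/4}T^{1/4}$.*

We turn to the team. Let $\mathcal A_t\triangleq\{a_{i,t}\}_{i\in\mathcal N}$, let $\kappa$ bound the curvature of every $f_t$, and let
$$\mathsf{coin}_{i,t}\triangleq f_t(\{a_{i,t}\})-f_t(a_{i,t}\mid\{a_{j,t}\}_{j\notin\mathcal N_i\cup\{i\}}).$$
This term vanishes on a fully connected network. It is shown in [1, proof of Theorem 2] that every realization and every fixed joint action $\mathcal A^\star$ satisfy
$$\sum_tf_t(\mathcal A^\star)\le(1+\kappa)\sum_tf_t(\mathcal A_t)+\kappa\sum_{i,t}\mathsf{coin}_{i,t}+\sum_i\mathrm{Reg}_i.$$
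Theorems 1 and 3 therefore give the following.

**Corollary 1** (Approximation Performance and Convergence Time). *For admissible $R$, GPP ensures*
$$\mathbb E\Big[\frac1T\sum_tf_t(\mathcal A_t)\Big]\ge\frac{1}{(1+\kappa)T}\,\mathbb E\Big[\max_{\mathcal A^\star}\sum_tf_t(\mathcal A^\star)-\kappa\sum_{i,t}\mathsf{coin}_{i,t}\Big]-\frac{CL^4}{T}\sum_iR_i.$$
*If $K_i\le K$, $d_{ij}\le d$, and $|\mathcal N_i|\le\Delta$, the last term can be made at most $\varepsilon|\mathcal N|$ with horizon*
$$T=\tilde O\big(K/\varepsilon^2+d\min\{\sqrt\Delta/\varepsilon,\ \varepsilon^{-4/3}\}\big).$$

## V. Asynchronous Formulation

In the asynchronous model of [1], a reward $F$ is defined on sets of time-stamped actions. For each $\tau$, its restriction $F|_\tau$ to the common stamp $\tau$ satisfies Definition 1. Agent $i$ executes round $t$ at a time $\tau_i(t)$ within $\rho$ of a reference time $\tau_{\rm ref}(t)$. We take these times to be fixed in advance, and count delays in logical rounds.

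Moving an action's own stamp by at most $\rho$ changes its marginal gain by at most $\mathrm{osc}_1(\rho)$. Moving all its neighbors' stamps by at most $\rho$ changes it by at most $\mathrm{osc}_2(\rho)$.

**Corollary 2** (Clock Mismatch). *Let $R$ be admissible, and let each agent run GPP, giving all guessed actions its own time stamp. Its regret with respect to $f_t=F|_{\tau_{\rm ref}(t)}$ satisfies*
$$\mathbb E[\mathrm{Reg}_i]\le CL^4R_i+2T\big(\mathrm{osc}_1(\rho)+\mathrm{osc}_2(\rho)\big).$$

*Proof.* The proof of Theorem 1 for agent $i$ involves only the functions that $i$ evaluates. About the neighbors' policies it uses only Lemma 1, which holds for all inputs. It therefore bounds $i$'s regret with respect to $F|_{\tau_i(t)}$. Each marginal gain under this function is within $\mathrm{osc}_1(\rho)+\mathrm{osc}_2(\rho)$ of the one under $f_t$. As in [1, Lemma 3], the error is paid once for the comparator and once for the played action. ∎

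## VI. Conclusion

For 2nd-order submodular objectives, known delays, and adaptive adversaries, the inequalities (3) describe the achievable per-agent regrets up to logarithmic factors. Intermediate updates thus improve the worst-case dependence on delay, provided that the agents also make themselves predictable.

Three questions remain open. Against oblivious adversaries, we have determined the optimal size-independent rate, but not the achievable regrets of each given network. Our lower bounds concern per-agent regret, and do not show that Corollary 1 is tight for the team's value. Finally, GPP requires known bounds on the delays.

## Appendix I: Proof of Lemma 1

Fix $t,\ell$ and abbreviate $p=p_t$, $y=y_t^\ell$, $y'=y_{t+1}^\ell$, $\phi=\phi_t^\ell$, and $D=D_\ell\ge2$. Let
$$J=\langle y'-y,\phi\rangle=\mathrm{KL}(y'\|y)+\mathrm{KL}(y\|y').$$
Since $p-y=D(y'-y)$ has the same signs as $\phi$,
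$$\langle p,\phi\rangle=DJ-\mathrm{KL}(y\|y')\ \ge\ \frac{DJ}2=\frac12\sum_a|p(a)-y(a)|\,|\phi(a)|. \tag{4}$$
In particular, $\Gamma_t\ge0$ and $\eta_t$ is non-increasing.

**Part (b).** Suppose the claim holds before step $t$. The vectors $y'$ and $y$ are the same weighted average of past policies, shifted by one round. Hence $\|\phi\|_\infty\le\gamma$, and $\|\xi_t\|_\infty\le\gamma/4+\gamma/16\le\gamma/2$.

The minimizer in line 3 has the form
$$p_{t+1}(a)=\max\{1/(KT),\ p_t(a)e^{\mu-\xi_t(a)}\}.$$
These entries sum to at most $1$ at $\mu=-\gamma/2$ and to at least $1$ at $\mu=\gamma/2$. So we may take $|\mu|\le\gamma/2$, which proves (b).

**A one-step inequality.** Since $|\phi|\le1$, we have $y|\phi|\le2|y'-y|\le|p-y|$ entrywise. Thus $p|\phi|\le2|p-y|$, and (4) gives $\sum_ap(a)\phi(a)^2\le4\langle p,\phi\rangle$. By Cauchy–Schwarz,
$$\sum_ap_t(a)\xi_t(a)^2\le2\eta_t^2+8\epsilon^2L\,\Gamma_t=2\eta_t^2+\epsilon\Gamma_t/2.$$

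Fix $u\in\mathcal P$. The bound $e^{-x}\le1-x+x^2$ for $|x|\le1$ and the Pythagorean inequality for KL projections give
$$\langle\xi_t,p_t-u\rangle\le\mathrm{KL}(u\|p_t)-\mathrm{KL}(u\|p_{t+1})+\sum_ap_t(a)\xi_t(a)^2.$$
Define $\Psi_t=\mathrm{KL}(u\|p_t)-\epsilon\sum_\ell\langle u,\ln y_t^\ell\rangle$. Then $0\le\Psi_t\le\frac{17}{16}\ln(KT)\le2L$. Substituting the definition of $\xi_t$,
$$\eta_t\langle g_t,u-p_t\rangle+\epsilon\Gamma_t/2\ \le\ \Psi_t-\Psi_{t+1}+2\eta_t^2. \tag{5}$$

**Part (a).** Divide (5) by $\eta_t$ and sum. Summation by parts and line 4 give
$$\sum_t\frac{\Psi_t-\Psi_{t+1}}{\eta_t}\le\frac{2L}{\eta_{T+1}}=\frac{2L}{\eta_1}+\sum_t\frac{\epsilon\Gamma_t}{2\eta_t}.$$
The terms in $\Gamma_t$ cancel, leaving $\sum_t\langle g_t,u-p_t\rangle\le8L/\gamma+\gamma T/2$. Let $u$ be the point mass at $a$, mixed with weight $1/T$ of the uniform distribution. The mixing costs at most $2$, which proves (a).

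**Part (c).** Let $x_t=\Gamma_t/(64L^2)$. Since $\Gamma_t\le L\gamma$, we have $x_t\in[0,1]$, so $1+x_t\ge2^{x_t}$. Let $\tau$ be the first round with $\sum_{t<\tau}x_t\ge L$, or $T+1$ if there is none. Then
$$\sum_{t<\tau}\Gamma_t\le64L^2(L+1).$$
For $\tau\le t\le T$ we have $\eta_t\le1/(4T)$. Summing (5) over these rounds gives $\frac\epsilon2\sum_{t\ge\tau}\Gamma_t\le2L+1$. Altogether, $\sum_t\Gamma_t\le224L^3$.

Fix $\ell$ and let $\delta_t=H(y^\ell_{t+1},y^\ell_t)$, which is zero for $t\le0$. By (4), $\delta_t^2\le J\le2\Gamma_t/D$. Entrywise,
$$|\sqrt p-\sqrt y|=D\,|\sqrt{y'}-\sqrt y|\,\frac{\sqrt{y'}+\sqrt y}{\sqrt p+\sqrt y}\le2D\,|\sqrt{y'}-\sqrt y|.$$
So $H(p_t,y_t^\ell)\le2D\delta_t$, and the triangle inequality gives
$$H(p_t,p_{t-D})\le2D\delta_t+\sum_{s=t-D}^{t-1}\delta_s+2D\delta_{t-D}.$$
Taking Euclidean norms over $t$,
$$\sum_tH^2(p_t,p_{t-D})\le25D^2\sum_t\delta_t^2\le50D\sum_t\Gamma_t\le BD.\qquad∎$$

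## Appendix II: Proof of Theorem 1

The next lemma is the only place in this proof where 2nd-order submodularity is used. It removes the dependence on the number of neighbors, through the self-bounding property of submodular functions [19].

**Lemma 2** (Bounded Influence). *Let $f$ satisfy Definition 1 and let $a\in\mathcal V_i$. For $j\in\mathcal N_i$, let $p_j,q_j$ be distributions on $\mathcal V_j$ with $\|\ln p_j-\ln q_j\|_\infty\le\delta$. The means of $f(a\mid\mathcal A)$ under $\bigotimes_jp_j$ and $\bigotimes_jq_j$ differ by at most $2\min\{1,\delta\}$.*

*Proof.* Write $\varphi(\mathcal A)=f(a\mid\mathcal A)\in[0,1]$, and order the neighbors. Submodularity and 2nd-order submodularity give
$$0\le\varphi(\mathcal A_{-j})-\varphi(\mathcal A)\le\varphi(\mathcal A_{<j})-\varphi(\mathcal A_{\le j}).$$
The right side telescopes, so $\sum_j[\varphi(\mathcal A_{-j})-\varphi(\mathcal A)]\le1$.

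Let $\mathbb E_s$ denote expectation under the product of $p_j^s=(1-s)q_j+sp_j$. Then
$$\frac{d}{ds}\mathbb E_s\varphi=\sum_j\sum_{v\in\mathcal V_j}(p_j(v)-q_j(v))\,\mathbb E_s\big[\varphi(\mathcal A_{-j}\cup\{v\})-\varphi(\mathcal A_{-j})\big].$$
Since $|p_j-q_j|\le(e^\delta-1)p_j^s$, the derivative has absolute value at most $e^\delta-1$. This is at most $2\delta$ for $\delta\le1$. For $\delta>1$ the claim is trivial. ∎

Fix agent $i$ and drop its index from $K,R,\gamma,h,p_t,a_t,r_t$. We may assume $R\le T$, since otherwise the bound is trivial. Then $h\le R$.

A late neighbor $j$ has $d_{ij}>R_j^2/T$, so its link fits in the knapsack alone. By (3), $d_{ij}\le R$. Hence every nonempty layer has $D_\ell\le2R$.

Let $\mathcal F_t$ be generated by $f_t$ and everything before round $t$. Let $\bar r_t(a)=\mathbb E[r_t(a)\mid\mathcal F_t]$. The seeds of $Z_s^\ell$ are drawn in round $s$, so all tables $m_t^\ell$ are $\mathcal F_t$-measurable. Also, $\mathbb E[Z_t^L\mid\mathcal F_t,a_t]=\bar r_t(a_t)$.

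**Step 1: The corrections are small.** Fix a nonempty layer $\ell\ge1$ and write $D=D_\ell$. We show
$$D\ \mathbb E\sum_t(c_t^\ell)^2\le9BR^2. \tag{6}$$

Sort $\mathcal N_i^\ell$ by increasing $R_j$, and let $\mathcal S$ be the longest prefix that fits in the knapsack. Then $|\mathcal S|\ge1$ and $|\mathcal S|D^2\le4Q_i$. Pass from hybrid $\ell-1$ to hybrid $\ell$ by first switching the policies of $\mathcal S$, and then those of the rest of the layer. Let $\beta_t'$ and $\beta_t''$ be the absolute changes in the mean of $f_t(a_t\mid\cdot)$.

By subadditivity of $H^2$ and Lemma 1(c),
$$\sum_t(\beta_t')^2\le\sum_{j\in\mathcal S}\sum_tH^2(p_{j,t},p_{j,t-D})\le B|\mathcal S|D.$$

If $\mathcal S$ is the whole layer, then $\beta''_t=0$. Otherwise, let $j^*$ be the first neighbor outside $\mathcal S$, and let $\delta=\min\{1,D/R_{j^*}\}$. Every remaining neighbor has speed at most $1/R_{j^*}$. Lemmas 1(b) and 2 therefore give $\beta_t''\le2\delta$.

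Each link of $\mathcal S\cup\{j^*\}$ has weight at most $2D/\delta^2$, and together these links do not fit. Hence $T\delta^2\le2(|\mathcal S|+1)D$, and
$$\sum_t(\beta_t'')^2\le16|\mathcal S|D.$$

Sampling adds conditional variance at most $1/(2n_i)\le1/D$ to $c_t^\ell$. So the left side of (6) is at most $8(B+16)Q_i+T\le9BR^2$.

**Step 2: The tables represent the rewards.** Let $m_t=\sum_\ell m_t^\ell$. Its entry $m_t(a)\in[0,1]$ is the last value of $Z^L$ recorded for $a$. The increment
$$X_t(a)=m_{t+1}(a)-m_t(a)=\mathbf 1\{a_t=a\}\,(Z_t^L-m_t(a))$$
has conditional mean $\bar X_t(a)=p_t(a)(\bar r_t(a)-m_t(a))$. Summing over $a$ and $t$,
$$\mathbb E\sum_t\langle p_t,\bar r_t-m_t\rangle=\mathbb E\sum_am_{T+1}(a)\ge0. \tag{7}$$

Now fix $a$, omit it from the notation, and let $\omega_t=1/(p_t+\gamma)$. Then
$$\bar r_t-m_t\le\omega_tX_t+\omega_t(\bar X_t-X_t)+\gamma\omega_t.$$
Lemma 1(b) gives $\omega_{t-1}\le(1+2\gamma)\omega_t$. Summation by parts therefore yields
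$$\sum_t\omega_tX_t\le1/\gamma+2\gamma\sum_t\omega_t.$$
Next, $|\gamma\omega_tX_t|\le1$ and $\mathbb E[X_t^2\mid\mathcal F_t]\le p_t$, so
$$\mathbb E\big[\exp\big(\gamma\omega_t(\bar X_t-X_t)-\gamma^2\omega_t\big)\mid\mathcal F_t\big]\le1.$$
Multiply over $t$, sum over $a$, and apply Jensen's inequality. This gives
$$\mathbb E\max_a\sum_t\big[\omega_t(\bar X_t-X_t)-\gamma\omega_t\big]\le(\ln K)/\gamma.$$
Since $b_t=4\gamma\omega_t$, these bounds combine to
$$\mathbb E\max_a\sum_t\big(\bar r_t(a)-m_t(a)-b_t(a)\big)\le(1+\ln K)R. \tag{8}$$

The agents draw independently given $\mathcal F_t$, so $\mathbb E\,r_t(a_t)=\mathbb E\langle p_t,\bar r_t\rangle$. By Hoeffding's lemma, $\mathbb E\max_a\sum_t(r_t(a)-\bar r_t(a))\le\sqrt{T\ln K}\le R$. Finally, $\sum_t\langle p_t,b_t\rangle\le4\gamma KT\le4R$. With (7) and (8), and $e_a$ denoting the point mass at $a$,
$$\mathbb E[\mathrm{Reg}_i]\le\mathbb E\max_a\sum_t\langle m_t+b_t,\,e_a-p_t\rangle+(6+\ln K)R. \tag{9}$$

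**Step 3: Feeding the tables late costs little.** By Lemma 1(a),
$$\max_a\sum_t\langle G_t,e_a-p_t\rangle\le(L+5)(10L+1)R. \tag{10}$$
The sums in (9) and (10) differ only in that table $\ell$ is shifted by $\lambda=h+D$ rounds, where $D=D_\ell$. Empty layers contribute nothing. For each other table, including $\ell=0$, the difference is at most
$$2\lambda+\sum_{t\le T-\lambda}\langle m_t^\ell,p_{t+\lambda}-p_{t+D}\rangle+\sum_{t\le T-\lambda}\langle m_t^\ell,p_{t+D}-p_t\rangle.$$
The first term is at most $6R$. By Lemma 1(b), the second is at most $2\gamma hT\le2R$. The third vanishes for $\ell=0$.

For $\ell\ge1$, use the entrywise bound $|p'-p|\le2\sqrt p\,|\sqrt{p'}-\sqrt p|+(\sqrt{p'}-\sqrt p)^2$. By Cauchy–Schwarz and Lemma 1(c), the third term is at most
$$2\Big(BD\sum_t\sum_ap_t(a)\,m_t^\ell(a)^2\Big)^{1/2}+BD.$$
A table entry is overwritten as soon as its action is played. Hence
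$$\mathbb E\sum_t\sum_ap_t(a)\,m_t^\ell(a)^2=\mathbb E\sum_tm_t^\ell(a_t)^2\le\mathbb E\sum_t(c_t^\ell)^2.$$
By (6) and Jensen's inequality, the third term has mean at most $6BR+2BR$.

There are at most $L+1$ tables and $B=O(L^3)$. Thus (9) and (10) give $\mathbb E[\mathrm{Reg}_i]\le CL^4R$. ∎

## Appendix III: Proof of Theorem 2

We use three classical results.

- **Bandit lower bound** [18, Theorem 5.1]. For $2\le K\le T$, every $K$-armed bandit algorithm has expected regret at least $\sqrt{KT}/20$ on some reward sequence in $[0,1]^K$.
- **Khinchin's inequality** [20]. For independent uniform signs $\sigma_b$ and reals $x_b$, $\mathbb E|\sum_b\sigma_bx_b|\ge\frac12\|x\|_2$.
- **Burkholder's inequality** [21, Theorem 3.1]. For finitely many martingale differences $Y_b$ and $x>0$, $\ \mathbb P\big((\sum_bY_b^2)^{1/2}>x\big)\le3\,\mathbb E|\sum_bY_b|/x$.

Fix a protocol that achieves $R$, and an agent $i$. If only $i$'s actions have value, and they cover disjoint targets, the team acts as a single bandit algorithm. Hence
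$$R_i\ge\sqrt{K_iT}/20. \tag{11}$$

Let $\mathcal S$ attain $Q_i(34R)$. For $j\in\mathcal S$, write $d_j=d_{ij}$ and $k_j=\lceil(24R_j/d_j)^2\rceil$. Then
$$k_jd_j\le\max\{d_j,(34R_j)^2/d_j\}.$$
So we can give each $j\in\mathcal S$ its own *phase* of $k_j$ blocks, each of $d_j$ rounds. Outside the phases, $f_t=0$. At the start of each block $b$, the adversary draws an independent uniform sign $\sigma_b$, as in classical delay lower bounds [5].

**The objective.** Label each action with a sign, using both signs for every agent. Let $s_{k,t}$ be the sign that agent $k$ plays in round $t$.

Consider a round $t$ of block $b$ in $j$'s phase. Let $\mathcal G_t$ be generated by the history before the block and by everything $i$ knows before round $t$. Define
$$z_t=\mathbb E[s_{j,t}\mid\mathcal G_t].$$
If $i\in\mathcal N_j$, let $z_t'$ be the mean of $s_{i,t}$ given everything before round $t$. Otherwise, let $z_t'=0$. Round-$t$ actions do not depend on $f_t$, so an adaptive adversary can compute both numbers.

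For each sign $s$, the function $f_t$ has three targets:

| Weight | Covered by the sign-$s$ actions of |
|---|---|
| $1/3$ | $i$ and $j$ |
| $(1+sz_t)/6$ | $i$ only |
| $(2+sz_t'+s\sigma_b)/6$ | $j$ only |

All other actions cover nothing. Singleton values are at most $1$, and the rewards for sign $s$ are
$$r_{i,t}(s)=\frac13-\frac{s\,(s_{j,t}-z_t)}6,\qquad r_{j,t}(s)=\text{const}+\frac{s\sigma_b}6-\mathbf 1\{i\in\mathcal N_j\}\,\frac{s\,(s_{i,t}-z_t')}6. \tag{12}$$

**Agent $i$ does not learn $\sigma_b$ during block $b$.** Let $t_0$ be the block's first round. Call a variable *blind* if it is a function of the history before $t_0$ and of the agents' coins. Blind variables are independent of $\sigma_b$.

We show the following by induction on $q=0,\dots,d_j-1$. If every route from $j$ to an agent $k\neq j$ has delay above $q$, then all that $k$ knows at the end of round $t_0+q$ is blind. This condition always holds for $k=i$.

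By the induction hypothesis for $i$, or trivially if $q=0$, the number $z_{t_0+q}$ is blind. It determines every marginal gain that $k$ can evaluate in that round. Now consider a message that reaches $k$ by then. It was sent by some $k'$ in a round $t_0+q'$ with $q'\le q-d_{kk'}$. Either $q'<0$, or $k'\ne j$ and every route from $j$ to $k'$ has delay above $q'$. In both cases the message is blind.

In particular, $z_t$ is independent of $\sigma_b$ throughout block $b$.

**Agent $j$ must follow the signs.** Let $\mu_b=\mathbb E[\sigma_b\sum_{t\in b}s_{j,t}]$. Compare $j$ with the sign of $\sum_b\sigma_b$, summed over its phase. For both this comparator and $s_{j,t}$, the last term of (12) has mean zero. Indeed, $i$'s fresh coins are independent of the past, of all the $\sigma_b$, and of $j$'s fresh coins.

Khinchin's inequality now gives $6R_j\ge d_j\sqrt{k_j}/2-\sum_b\mu_b$. Since $6R_j\le d_j\sqrt{k_j}/4$, the blocks of $j$'s phase satisfy
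$$\sum_b\mu_b\ge\frac{d_j\sqrt{k_j}}4,\qquad\text{and hence}\qquad\sum_b\mu_b^2\ge\frac{d_j^2}{16}. \tag{13}$$

**Agent $i$ pays for it.** For each block of each phase, let $Y_b=\sum_{t\in b}(s_{j,t}-z_t)$. These are martingale differences, because $\mathcal G_t$ contains the history before the block.

The sign $s_{i,t}$ depends only on $\mathcal G_t$ and fresh coins, so $\mathbb E[s_{i,t}(s_{j,t}-z_t)]=0$. By (12),
$$\mathbb E\Big|\sum_bY_b\Big|=6\,\mathbb E[\mathrm{Reg}_i]\le6R_i.$$

Since $z_t$ is independent of $\sigma_b$, we have $\mathbb E|Y_b|\ge|\mathbb E[\sigma_bY_b]|=|\mu_b|$. Let $V=(\sum_bY_b^2)^{1/2}\le2T$. Jensen's inequality and (13) give $\mathbb EV\ge\frac14\sqrt{Q_i(34R)}$.

In the other direction, Burkholder's inequality gives $\mathbb P(V>x)\le18R_i/x$. By (11), $R_i\ge1/10$, so integration yields $\mathbb EV\le R_i(1+18\ln(20T))$.

Together with (11), this shows $K_iT+Q_i(34R)\le(CLR_i)^2$ for a universal $C\ge34$. As $Q_i$ is non-increasing in $R$, the vector $CL\cdot R$ is admissible. ∎

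## Appendix IV: Proof of Theorem 4

The network has a center and $T$ groups of $n=256T^2$ leaves. Each leaf has a link of delay $d$ to the center, and there are no other links. Every agent's actions are $\pm1$.

Suppose a protocol has expected regret at most $r>0$ for every agent on every fixed sequence of weighted coverage functions. The same bound then holds for random sequences. Let $k=\lceil(16r/d)^2\rceil$.

If $kd>T$, then $k\ge2$ and $512r^2>dT$, which suffices. Otherwise, use $M=\lfloor T/(kd)\rfloor\ge T/(2kd)$ phases of $k$ blocks of $d$ rounds. A different group is active in each phase, and $f_t=0$ after the last phase.

**The objective.** For each block $b$, draw independent uniform signs $\theta_b$ and $\sigma_{j,b}$, where $j$ ranges over the active leaves. Set $\zeta_{j,b}=\theta_b\sigma_{j,b}$. Each active leaf $j$ has three targets:

- one of weight $1/2$, covered only by its action $\sigma_{j,b}$;
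- two targets $u_{j,\pm1}$ of weight $1/(2n)$, where its action $s$ covers $u_{j,s}$.

The center's action $s$ covers $u_{j,-s\zeta_{j,b}}$ for every active $j$. An active leaf's reward for $s$ is a constant plus $s\sigma_{j,b}/4$. The center's reward for $s$ is
$$\frac14+\frac s{4n}\sum_j\zeta_{j,b}\,s_{j,t}.$$

**The best fixed action of the center.** Let $U_b=\frac1n\sum_j\sigma_{j,b}\sum_{t\in b}s_{j,t}$. Since $4r\le d\sqrt k/4$, the argument for (13), averaged over the active leaves, gives $\sum_b(\mathbb EU_b)^2\ge d^2/16$ in each phase.

The leaves receive no messages, so $(U_b)_b$ is independent of $(\theta_b)_b$. Khinchin's and Jensen's inequalities give
$$\mathbb E\Big|\sum_b\theta_bU_b\Big|\ge\frac{d\sqrt M}8.$$

**The center's own reward.** Fix a round $t$ of block $b$. Condition on all coins, shared or private, and on the signs of earlier blocks. Then $s_{j,t}=\alpha_j+\beta_j\sigma_{j,b}$ for constants $\alpha_j,\beta_j$ with $|\alpha_j|\le1$.

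No message sent in the block has arrived yet. So the center's action $s$ is a function of $(\zeta_{j,b})_j$, and this vector is independent of $\theta_b$. Since $\zeta_{j,b}s_{j,t}=\alpha_j\zeta_{j,b}+\beta_j\theta_b$,
$$\mathbb E\Big[\frac sn\sum_j\zeta_{j,b}s_{j,t}\Big]\le\mathbb E\Big|\frac1n\sum_j\alpha_j\zeta_{j,b}\Big|\le\frac1{\sqrt n}=\frac1{16T}.$$

**Conclusion.** The center's regret bound now reads $4r\ge d\sqrt M/8-1/16$, so $r\ge d\sqrt M/64$. In particular, $r\ge d/64$, and hence $k\le Cr^2/d^2$. Therefore
$$r^2\ \ge\ \frac{d^2}{64^2}\cdot\frac T{2kd}\ \ge\ c\,\frac{d^3T}{r^2},$$
which gives $r\ge c^{1/4}d^{3/4}T^{1/4}$. ∎
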